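\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\allowdisplaybreaks

\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\z{\boldsymbol{z}}
\def\u{\boldsymbol{u}}
\def\v{\boldsymbol{v}}
\def\w{\boldsymbol{w}}
\def\p{\boldsymbol{p}}
\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\be{\boldsymbol{e}}
\def\dl{\boldsymbol{\delta}}
\def\ze{\boldsymbol{\zeta}}
\def\bxi{\boldsymbol{\xi}}
\def\bbeta{\boldsymbol{\beta}}
\def\D{\mathcal{D}}
\def\HH{\mathcal{H}}
\def\RR{\mathbb{R}}
\def\prox{\operatorname{prox}}

\begin{document}

\title{Making Plug-and-Play ADMM Converge Without Losing Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
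\maketitle

\begin{abstract}
Convergence theorems for plug-and-play ADMM are of two kinds. With an adaptively increasing penalty, the iterates converge for every bounded denoiser (Chan et al., 2017; Gavaskar and Chaudhury, 2019), but the limit can be wrong even for a scalar quadratic. With a constant penalty, any limit is an equilibrium, but convergence needs structure that cannot be checked in a black-box denoiser. We show that one algorithm can have both guarantees for least-squares problems. Our penalty rule compares the sum of the squared steps with the squared distance from the start. For almost every problem instance, it gives convergence for every bounded denoiser that meets a mild dimension condition, and we prove that BM3D and nonlocal means qualify. The comparison never fails for averaged iterations or, under the usual step-size condition, for the proximal map of an arbitrary nonconvex regularizer. In these cases the convergence is linear, without any Kurdyka--\L{}ojasiewicz assumption. For an injective forward model and the MMSE denoiser of any prior, the limit is a strict local minimizer from almost every initialization. We also settle the worst case: with no exceptional instances allowed, the two guarantees can be combined for convex regularizers, but no penalty rule combines them once an arbitrarily small negative curvature is admitted.
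\end{abstract}

\section{Introduction}
\label{sec:intro}

An image is commonly recovered from linear measurements $\y\in\RR^m$ by solving
\begin{equation}
\label{eq:prob}
\min_{\x\in\RR^d}\ f(\x)+\lambda g(\x),\qquad f(\x)=\tfrac12\|A\x-\y\|^2,
\end{equation}
where $A$ is the forward model and $g$ is a regularizer. When ADMM \cite{Boyd} is applied to \eqref{eq:prob}, $g$ enters only through its proximal map. Plug-and-play ADMM (PnP-ADMM) \cite{Venkat} puts a denoiser, for instance nonlocal means (NLM) \cite{NLM} or BM3D \cite{BM3D}, in the place of this map. One then has to ask whether the iterates converge, and whether the limit solves anything.

These questions have been answered for different algorithms. One line of work keeps the penalty constant, so that any limit is a consensus equilibrium \cite{Buzzard}. Convergence is proved by assuming that the iteration is averaged or contractive \cite{Sreehari,Ryu}, or that the denoiser is the proximal map of a possibly nonconvex function \cite{Hurault22,Park,Pritchard}. In the nonconvex case, convergence of the whole sequence is obtained from a Kurdyka--\L{}ojasiewicz (KL) assumption \cite{LiPong,Themelis,Hurault22}. The recent analysis of annealed methods in \cite{Hurault26} likewise needs a conservative denoiser, and uses the KL property for convergence of the sequence. A second line of work drives the penalty up. Chan et al.\ \cite{Chan} proposed an adaptive rule under which the iterates converge for every \emph{bounded} denoiser, and Gavaskar and Chaudhury \cite{GC} supplied a case that was missing from the proof. The rule has since been applied to score-based denoisers \cite{Shrestha}. Its weakness, known from convex optimization \cite{Lin}, is that a fast-growing penalty can stop the iterates short of a solution.

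It was conjectured in \cite{Chan} that nothing beyond convergence of the iterates can be expected unless more is assumed of the denoiser. A user who cannot verify such assumptions seems to face a choice between an algorithm that may not converge and one that may spoil a correct answer. We ask whether the choice is necessary. Can a single penalty rule force convergence for black-box denoisers, and still return an exact solution whenever the denoiser happens to have the structure used in the first line of work?

We show that it can for almost every instance, with a rule that costs $O(d)$ operations per iteration (Theorem \ref{thm:main}). The theorem applies to BM3D and NLM, with matches and weights recomputed at every call. To this end we verify the boundedness assumption for them, a task that was described as difficult in \cite{GC}. The analysis also yields linear convergence of nonconvex ADMM for arbitrary lower semicontinuous (lsc) regularizers, and convergence to strict local minimizers for semialgebraic regularizers and for minimum mean-squared error (MMSE) denoisers (Theorem \ref{thm:min}). If every instance must be covered, the answer is yes for convex regularizers and no for weakly convex ones (Theorem \ref{thm:worst}).

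Several of our tools come from elsewhere. Safeguards that act by enforcing summable steps are well known; see \cite{Calcan} for a recent one. Connectedness of the cluster set is due to Ostrowski \cite{Ostrowski}. Linear perturbations are known to remove degeneracy from convex and lower-$C^2$ problems \cite{DL} and from semialgebraic ones \cite{DIL}; we apply this idea to the graph of the denoiser, which need not come from any function. Our merit function is a form of the Douglas--Rachford envelope \cite{LiPong,Themelis}. The treatment of saddle points follows the strategy of \cite{Lee,DD}, but needs neither the weak convexity nor the damping used in \cite{DD}. The negative result adapts the spiral valleys of \cite{Palis,Absil}.

Section \ref{sec:background} recalls the algorithm and shows how the existing rule loses optimality. The new rule and the theorems are in Section \ref{sec:results}, and the remaining proofs are in Section \ref{sec:proofs}.

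\section{Background}
\label{sec:background}

Let $\D_\sigma:\RR^d\to\RR^d$ be a denoiser of strength $\sigma$. Given $\v_0,\u_0$ and penalties $\rho_k>0$, put $\sigma_k=\sqrt{\lambda/\rho_k}$. PnP-ADMM performs, for $k\ge0$,
\begin{align}
\x_{k+1}&=\arg\min_{\x}\ f(\x)+\frac{\rho_k}{2}\|\x-\v_k+\u_k\|^2,\label{eq:x}\\
\z_{k+1}&=\x_{k+1}+\u_k,\qquad \v_{k+1}=\D_{\sigma_k}(\z_{k+1}),\label{eq:v}\\
\u_{k+1}&=\z_{k+1}-\v_{k+1}.\label{eq:u}
\end{align}
The denoiser is called bounded if it satisfies the following.
\begin{assumption}
\label{asm:bounded}
For some $K>0$, we have $\|\D_\sigma(\z)-\z\|^2\le Kd\sigma^2$ for all $\z$ and $\sigma$.
\end{assumption}

Let $\Delta_{k+1}$ be the sum of the distances moved by $\x$, $\v$ and $\u$ in iteration $k$, divided by $\sqrt d$. For fixed $\gamma>1$ and $0<\eta<1$, the rule of \cite{Chan} is
\begin{equation}
\label{eq:old}
\rho_{k+1}=\begin{cases}\gamma\rho_k,&\text{if }\Delta_{k+1}\ge\eta\Delta_k,\\ \rho_k,&\text{otherwise.}\end{cases}
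\end{equation}
For a bounded denoiser and a data term with bounded gradient, this rule makes $\sum\Delta_k$ finite, so the iterates converge \cite{Chan,GC}. The case settled in \cite{GC} is the one in which both branches of \eqref{eq:old} are taken infinitely often.

The simplest problem already falls in this case, and its limit is wrong. Take $d=m=1$, $A=1$ and $g=0$, so that $\D_\sigma$ is the identity. Let $x_0=v_0\ne y$, $u_0=0$, $\rho_0\ge\eta/(1-\eta)$ and $\eta\gamma\ge1$. Then
\begin{equation*}
x_{k+1}-y=\frac{x_k-y}{1+1/\rho_k},\qquad \frac{\Delta_{k+1}}{\Delta_k}=\frac{\rho_{k-1}}{1+\rho_k}.
\end{equation*}
The ratio is at least $\eta$ exactly when $\rho_k=\rho_{k-1}$, so the branches alternate. Hence $\sum1/\rho_k<\infty$ and $\lim x_k\ne y$, although any constant penalty gives $x_k\to y$.

We now describe the limits that we wish to preserve. Put $H=A^\top\!A$, $\bb=A^\top\y$ and $M_k=(I+H/\rho_k)^{-1}$. For $k\ge1$ we have $\v_k=\z_k-\u_k$, and \eqref{eq:x}--\eqref{eq:v} give
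\begin{equation}
\label{eq:z}
\z_{k+1}=M_k(\z_k+\bb/\rho_k)-(2M_k-I)\u_k .
\end{equation}
We write $\rho=\rho_0$, $\D=\D_{\sigma_0}$ and $\dl_k=\z_{k+1}-\z_k$, and we assume throughout that $\rho$ is not an eigenvalue of $H$. The \emph{plain run} is the one with $\rho_k=\rho$ for all $k$. Along it, for $k\ge1$,
\begin{equation}
\label{eq:step}
\begin{gathered}
\dl_k=-(H+\rho I)^{-1}E(\z_k,\v_k),\\
E(\z,\v)=\nabla f(\v)+\rho(\z-\v).
\end{gathered}
\end{equation}
Thus $\z_{k+1}=T(\z_k)$, where $T(\z)=\z-(H+\rho I)^{-1}E(\z,\D(\z))$.

Let $\Gamma\subset\RR^{2d}$ be the closure of the graph of $\D$. An \emph{equilibrium} is a point $(\z,\v)\in\Gamma$ with $E(\z,\v)=0$. If $\v=\D(\z)$, which is automatic for continuous $\D$, this is the usual equation $\v=\D(\v-\nabla f(\v)/\rho)$. The constant-penalty theory concerns two structures, which we quantify using $\eta$.
\begin{itemize}
\item[(P)] \emph{Proximal:} $\|H\|\le\eta\rho$, and for some proper lsc function $\varphi$, the point $\D(\z)$ minimizes $\varphi+\frac12\|\cdot-\z\|^2$ for every $\z$.
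\item[(N)] \emph{Averaged:} $T=(1-\eta)I+\eta N$ with $N$ nonexpansive.
\end{itemize}
Condition (N) holds for all $\rho$ if $\D$ is firmly nonexpansive and $\eta\ge1/2$; this covers convex regularizers. It also holds with $\eta$ near $1$ if $T$ is a contraction. In (P), $\varphi$ need not be convex and $\D$ need not be continuous. The associated objective is $F=f+\rho\varphi$, which is \eqref{eq:prob} when $\varphi=\sigma_0^2g$. By lower semicontinuity, $\v$ minimizes $\varphi+\frac12\|\cdot-\z\|^2$ for every $(\z,\v)\in\Gamma$. At an equilibrium this gives
\begin{equation*}
F(\x)\ge F(\v)-\frac\rho2\|\x-\v\|^2\qquad(\x\in\RR^d).
\end{equation*}
So $\v$ is a stationary point of $F$, and a global minimizer if $\varphi$ is convex.

\section{Main Result}
\label{sec:results}

Rule \eqref{eq:old} forces the steps to be summable. We will ask only that their squares be summable, through a test that does not depend on the scale of the problem. Define
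\begin{equation*}
V_k=\sum_{j=1}^k\|\dl_j\|^2,\qquad R_k=\max_{1\le j\le k+1}\|\z_j-\z_1\|.
\end{equation*}
Fix $\gamma>1$, $0<\eta<1$ and a radius $R\in(0,\infty]$. The test after iteration $k$ is
\begin{equation}
\label{eq:test}
V_k\le\frac{1+\eta}{1-\eta}\,R_k^2\qquad\text{and}\qquad R_k\le R,
\end{equation}
and the rule is
\begin{equation}
\label{eq:rule}
\rho_{k+1}=\begin{cases}\rho_k,&\text{if \eqref{eq:test} has held at all iterations so far},\\ \gamma\rho_k,&\text{otherwise.}\end{cases}
\end{equation}
The radius serves only to prevent escape to infinity, and it is not needed when $A$ is injective. The first part of the test is passed by both structures, for all data.

\begin{lemma}
\label{lem:test}
Under (P) or (N), the plain run satisfies $(1-\eta)V_k\le(1+\eta)R_k^2$ for all $k$.
\end{lemma}

For a general denoiser, a bounded run that always passes the test has $\dl_k\to0$. As pointed out in \cite{GC}, vanishing steps do not imply convergence. We will see that they do for almost every instance, provided that the graph of the denoiser is not too large. Let $\HH^s$ denote $s$-dimensional Hausdorff measure.

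\begin{definition}
The denoiser is \emph{thin} if $\HH^{d+1}(\Gamma)=0$.
\end{definition}

\begin{proposition}
\label{prop:den}
Locally Lipschitz maps, semialgebraic maps and proximal maps are thin. NLM with a fixed search window and the two-stage BM3D are both thin and bounded, with $K$ independent of $d$.
\end{proposition}

In particular, neural networks with Lipschitz activations are thin. They can be made bounded by shortening $\D_\sigma(\z)-\z$ to length at most $\sigma\sqrt{Kd}$.

For a fixed denoiser, the phrase \emph{almost every instance} will refer to Lebesgue measure in any one of three settings.
\begin{itemize}
\item[(I)] $A$ is injective, with any condition number, and the instance is $\y$.
\item[(II)] $A$ and $\y$ are arbitrary, the denoiser is offset to $\D_\sigma+\sigma\bxi$, and the instance is $\bxi\in\RR^d$.
\item[(III)] The set $X=\{\v:(\v,\v)\in\Gamma\}$ satisfies $\HH^m(X)=0$, and the instance is $(A,\y)$.
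\end{itemize}
In (I), measurement noise with a density avoids the exceptional instances with probability one. In (II), which includes inpainting and superresolution, it is enough to draw one arbitrarily small random offset before the run. Setting (III) is that of compressed sensing: $m$ may be much smaller than $d$, as long as it exceeds the dimension of the set of images that the denoiser leaves unchanged.

\begin{lemma}
\label{lem:generic}
Let the denoiser be thin. The following hold for almost every instance.
\begin{itemize}
\item[(a)] The set $Z$ of equilibria has $\HH^1(Z)=0$.
\item[(b)] If $\D$ is semialgebraic, then $\v=\D(\z)$ for all $(\z,\v)\in Z$.
\item[(c)] If $\D$ is Lipschitz or a proximal map, then for each $\ze^*\in Z$ there is a constant $C$ such that
\begin{equation}
\label{eq:eb}
\|\ze-\ze^*\|\le C\|E(\ze)\|\quad\text{for all $\ze\in\Gamma$ near $\ze^*$}.
\end{equation}
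\end{itemize}
\end{lemma}

We say that convergence is linear if the distance to the limit is at most $C\theta^k$ for some $\theta<1$.

\begin{lemma}
\label{lem:rate}
Assume (P) or (N). If the plain run converges to an equilibrium at which \eqref{eq:eb} holds, then it converges linearly.
\end{lemma}

These lemmas are proved in Section \ref{sec:proofs}. Together they give the main result.

\begin{theorem}
\label{thm:main}
Let the denoiser be bounded and thin. Use rule \eqref{eq:rule}, with $R<\infty$ unless $A$ is injective. For almost every instance, the following hold for every initialization.
\begin{itemize}
\item[(a)] The iterates $(\x_k,\v_k,\u_k)$ converge. If the test never fails, then $(\z_k,\v_k)$ converges to an equilibrium.
\item[(b)] Suppose that (P) or (N) holds, and that the plain run has $\sup_kR_k\le R$, which is automatic if $R=\infty$. Then the test never fails and the convergence is linear. Under (P), the common limit of $\x_k$ and $\v_k$ is a stationary point of $F$.
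\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the test fails at some iteration. Then $\sum1/\rho_k$ and $\sum\sigma_k$ are finite. So is $\sum\|\u_k\|$, because $\|\u_k\|\le\sigma_{k-1}\sqrt{Kd}$. The matrices $M_k$ and $2M_k-I$ have norm at most $1$, and $\|I-M_k\|\le\|H\|/\rho_k$. By \eqref{eq:z},
\begin{align*}
\|\z_{k+1}\|&\le\|\z_k\|+\|\bb\|/\rho_k+\|\u_k\|,\\
\|\dl_k\|&\le(\|H\|\|\z_k\|+\|\bb\|)/\rho_k+\|\u_k\|.
\end{align*}
Hence $(\z_k)$ is bounded and $\sum\|\dl_k\|<\infty$. Since $\u_k\to0$, all the iterates converge.

Suppose now that the test never fails, so that we have the plain run. The sequence $(\z_k)$ is bounded. This is clear if $R<\infty$. If $A$ is injective, it follows from \eqref{eq:z}, since $\|M_0\|<1$ and $(\u_k)$ is bounded. By \eqref{eq:test}, $\sum\|\dl_k\|^2<\infty$, and so \eqref{eq:step} gives
\begin{equation}
\label{eq:Eto0}
E(\z_k,\v_k)=(H-\rho I)\v_k+\rho\z_k-\bb\to0 .
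\end{equation}
As $H-\rho I$ is invertible, the sequence $(\z_k,\v_k)$ is bounded and its increments tend to zero. Its cluster set is therefore connected \cite{Ostrowski}, and it lies in $Z$ by \eqref{eq:Eto0}. The $\HH^1$ measure of a connected set is at least its diameter. By Lemma \ref{lem:generic}(a), the cluster set is a single point. It follows that $\u_k=\z_k-\v_k$ and $\x_{k+1}=\v_k+\dl_k$ converge as well. This proves (a).

In (b), the run agrees with the plain run up to the first failure of the test, and by Lemma \ref{lem:test} there is no such failure. Under (N), $\D$ is Lipschitz, because $T$ is Lipschitz and $H-\rho I$ is invertible. Thus Lemmas \ref{lem:generic}(c) and \ref{lem:rate} apply under either hypothesis.
\end{proof}

The rule is not told whether (P) or (N) holds, and it never evaluates a regularizer. It also reports which outcome has occurred. For almost every instance, a plain run that does not converge is detected after finitely many iterations. Conversely, a linearly convergent plain run, with any denoiser, is left untouched once $\eta$ is close enough to $1$ and $R$ is large enough. For BM3D, which is discontinuous, Lemma \ref{lem:generic}(b) shows that an untouched run ends at a true fixed point.

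For an injective forward model, boundedness of the denoiser can be dropped from part (b), and stationarity can be improved to local optimality.

\begin{theorem}
\label{thm:min}
Let $A$ be injective and $R=\infty$, and assume (P). Suppose that $\varphi$ is bounded below or that the denoiser is bounded. Then rule \eqref{eq:rule} produces the plain run, and the following hold for almost every $\y$.
\begin{itemize}
\item[(a)] From every initialization, $\v_k$ converges linearly to a stationary point of $F$.
\item[(b)] If $\varphi$ is semialgebraic or $\D$ is $C^1$, then for every $\u_0$ and almost every $\v_0$, the limit is a strict local minimizer of $F$.
\end{itemize}
\end{theorem}

Part (a) thus holds for every proper lsc regularizer that is bounded below, whenever $\rho>\|H\|$. Part (b) includes the $\ell_0$ and rank penalties. It also includes the MMSE denoiser of every probability measure $\mu$. Indeed, as in \cite{Gribonval}, this denoiser is the gradient of the smooth convex function
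\begin{equation*}
\psi(\z)=\sigma_0^2\log\int\exp\Big(\frac{2\langle\z,\x\rangle-\|\x\|^2}{2\sigma_0^2}\Big)\,d\mu(\x)\le\tfrac12\|\z\|^2 ,
\end{equation*}
and so it is the proximal map of $\varphi=\psi^*-\frac12\|\cdot\|^2\ge0$, where $\psi^*$ is the convex conjugate.

It remains to ask whether the exceptional instances can be removed. By a \emph{penalty rule} we mean any choice of $\rho_k\ge\rho_0$ as a function of $A$, $\y$ and all the preceding iterates.

\begin{theorem}
\label{thm:worst}
{\upshape(a)} Let $R<\infty$, and add to \eqref{eq:test} the requirement
\begin{equation}
\label{eq:extra}
\|\z_{k+1}-\z_{j+1}\|\le\|\z_k-\z_j\|\qquad(1\le j<k).
\end{equation}
Then \eqref{eq:rule} gives convergence for every bounded denoiser, every $A$ and $\y$, and every initialization. If (N) holds and the plain run has $\sup_kR_k\le R$, the limit is an equilibrium.

{\upshape(b)} Let $\dim\ker A\ge2$ and $\kappa>0$. Consider a penalty rule which, for each bounded thin denoiser and each initialization, gives convergence for almost every $\y$. Then there are a bounded $C^\infty$ regularizer $g$ with $\|\nabla^2g\|\le\kappa$, an initialization, and a non-null set of data $\y$ with the following property. With $\D_\sigma=\prox_{\sigma^2g}$, the plain run converges to a local minimizer of \eqref{eq:prob}, while the rule converges to a point that is not stationary.
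\end{theorem}

Thus no rule can extend Theorem \ref{thm:main}, in setting (I), to a fixed forward model whose kernel has dimension two or more. The obstruction is not escape to infinity: in the proof, the relevant components of the iterates stay in one fixed annulus.

\section{Proofs}
\label{sec:proofs}

We write $\|\z\|_W^2=\langle W\z,\z\rangle$, and $C$ denotes a constant that may change from line to line. When $\D$ is a proximal map of $\varphi$, we put
\begin{equation}
\label{eq:psi}
\psi(\z)=\max_{\v}\ \langle\z,\v\rangle-\tfrac12\|\v\|^2-\varphi(\v).
\end{equation}
This function is finite and convex. For $(\z,\v)\in\Gamma$, the maximum is attained at $\v$, so $\v\in\partial\psi(\z)$.

\subsection{Proof of Lemma \ref{lem:test}}

Assume (P). Let $Q=(I-H/\rho)^{-1}$ and $W=2Q-I=Q(I+H/\rho)$. Then
\begin{equation}
\label{eq:order}
I\preceq Q\preceq W\preceq\frac{1+\eta}{1-\eta}\,I .
\end{equation}
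Multiplying \eqref{eq:step} by $W$ gives
\begin{equation}
\label{eq:W}
-W\dl_k=Q(\z_k-\bb/\rho)-\v_k .
\end{equation}
Define $\Phi(\z)=\frac12\|\z-\bb/\rho\|_Q^2-\psi(\z)$. For $(\z,\v)\in\Gamma$ and any $\z'$, convexity of $\psi$ gives
\begin{multline}
\label{eq:upper}
\Phi(\z')\le\Phi(\z)+\langle Q(\z-\bb/\rho)-\v,\z'-\z\rangle\\+\tfrac12\|\z'-\z\|_Q^2 .
\end{multline}
Take $(\z,\v)=(\z_k,\v_k)$, use \eqref{eq:W} and $Q\preceq W$, and complete the square:
\begin{equation}
\label{eq:key}
\|\dl_k\|_W^2\le2\Phi(\z_k)-2\Phi(\z')+\|\z'-\z_{k+1}\|_W^2 .
\end{equation}
In particular, with $\z'=\z_{k+1}$,
\begin{equation}
\label{eq:descent}
\|\dl_k\|_W^2\le2\Phi(\z_k)-2\Phi(\z_{k+1}).
\end{equation}
Now add \eqref{eq:descent} for the indices $1,\dots,k-1$ to \eqref{eq:key} with $\z'=\z_1$. All values of $\Phi$ cancel, and we are left with
\begin{equation*}
\sum_{j=1}^k\|\dl_j\|_W^2\le\|\z_{k+1}-\z_1\|_W^2 .
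\end{equation*}
The claim follows from \eqref{eq:order}.

Assume (N), and let $k\ge1$. Since $N(\z_j)=\z_j+\dl_j/\eta$, nonexpansiveness gives
\begin{equation}
\label{eq:coco}
\|\dl_i-\dl_j\|^2\le-2\eta\langle\dl_i-\dl_j,\z_i-\z_j\rangle .
\end{equation}
Sum over $1\le i,j\le k$ and divide by $2k$. With $\bar\z$ the mean of $\z_1,\dots,\z_k$, we obtain
\begin{align*}
V_k-\frac1k\|\z_{k+1}-\z_1\|^2&\le-2\eta\sum_{j=1}^k\langle\dl_j,\z_j-\bar\z\rangle\\
&\hspace{-3em}=\eta\big(V_k+\|\z_1-\bar\z\|^2-\|\z_{k+1}-\bar\z\|^2\big).
\end{align*}
Both $\z_{k+1}$ and $\bar\z$ are within $R_k$ of $\z_1$. Hence $V_k-R_k^2\le\eta(V_k+R_k^2)$, as required.

\subsection{Proof of Proposition \ref{prop:den}}
\label{sec:den}

The graph of a locally Lipschitz map is closed and is a locally Lipschitz image of $\RR^d$, so it is $\HH^{d+1}$-null. For a proximal map we use Minty's parametrization \cite{Minty}. If $\v\in\partial\psi(\z)$, then $\z=\prox_\psi(\z+\v)$. So $\Gamma$ lies in the image of the Lipschitz map
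\begin{equation}
\label{eq:minty}
\w\mapsto\big(\prox_\psi(\w),\ \w-\prox_\psi(\w)\big).
\end{equation}
The graph of a semialgebraic map has dimension $d$, and taking the closure adds a semialgebraic set of smaller dimension \cite[Sec.~2.8]{BCR}. Thus all three kinds of maps are thin.

\emph{NLM.} Let $P_i\z$ be the patch around pixel $i$, which includes that pixel. The output at $i$ is $\sum_jp_jz_j$, where $j$ ranges over a window of at most $n$ pixels containing $i$, and
\begin{equation*}
p_j=S^{-1}\exp\big(-\|P_i\z-P_j\z\|^2/(c\sigma)^2\big).
\end{equation*}
Here $c>0$ is fixed and $S$ normalizes the weights. The map is smooth, hence thin. The term $j=i$ shows that $S\ge1$, so $(z_j-z_i)^2\le(c\sigma)^2\log(1/p_j)$. By Jensen's inequality,
\begin{equation*}
\Big(\sum_jp_jz_j-z_i\Big)^2\le(c\sigma)^2\sum_jp_j\log\frac1{p_j}\le(c\sigma)^2\log n .
\end{equation*}
We may therefore take $K=c^2\log n$.

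\emph{BM3D.} We use the following description of the algorithm in \cite{BM3D}. Each stage stacks matched blocks into groups that cover the image. It applies an invertible linear transform to each group, modifies the coefficients, and inverts the transform. Its output at a pixel is a convex combination of the resulting estimates of that pixel. The groups and the weights depend on the input. The transforms come from a finite list that is independent of $d$; let $a$ bound their $\ell^\infty$ operator norms and those of their inverses. If no coefficient changes by more than $\epsilon$, then no pixel changes by more than $a\epsilon$, whatever the groups and weights are.

The first stage hard-thresholds the coefficients at a level $c\sigma$. Its output $\hat\z$ thus satisfies $\|\hat\z-\z\|_\infty\le ac\sigma$. The second stage multiplies a coefficient $t$ of $\z$ by $\hat t^2/(\hat t^2+\sigma^2)$, where $\hat t$ is the corresponding coefficient of $\hat\z$. The change has size
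\begin{equation*}
\frac{\sigma^2|t|}{\hat t^2+\sigma^2}\le\frac{\sigma^2|\hat t|}{\hat t^2+\sigma^2}+|t-\hat t|\le\frac\sigma2+a^2c\sigma .
\end{equation*}
So Assumption \ref{asm:bounded} holds with $K=a^2(1/2+a^2c)^2$. Finally, for fixed $\sigma$ and a fixed order for breaking ties, BM3D performs a bounded number of arithmetic operations and comparisons. It is therefore semialgebraic, and hence thin.

\subsection{Proof of Lemma \ref{lem:generic}}

We need two standard facts about a locally Lipschitz map $\Lambda$ with values in $\RR^n$. First, if its domain is $\HH^{n+1}$-null, then $\Lambda^{-1}(\bbeta)$ is $\HH^1$-null for almost every $\bbeta$. This follows from Eilenberg's inequality \cite[Thm.~7.7]{Mattila}. Second, $\Lambda$ maps $\HH^n$-null sets to null sets; and if its domain is open in $\RR^n$, then for almost every $\bbeta$ it has an invertible derivative at every point of $\Lambda^{-1}(\bbeta)$. This follows from Rademacher's theorem and the area formula \cite[Ch.~3]{EG}.

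Let $\Lambda$ be a smooth map from an open subset of $\RR^{2d}\times\RR^q$ to $\RR^{d+q}$, and let $Y_{\bbeta}$ be the part of $\Lambda^{-1}(\bbeta)$ that lies in $\Gamma\times\RR^q$. We make three observations, each valid for almost every $\bbeta$.

(i) Since $\Gamma\times\RR^q$ is $\HH^{d+q+1}$-null, $\HH^1(Y_{\bbeta})=0$.

(ii) If $\D$ is semialgebraic, the part $\Gamma'$ of $\Gamma$ outside the graph has dimension less than $d$. Hence $Y_{\bbeta}$ misses $\Gamma'\times\RR^q$.

(iii) Suppose that $\D$ is Lipschitz or proximal. Then there are a Lipschitz map $\nu:\RR^d\to\RR^{2d}$ and a linear map $\ell$ with $\nu(\ell\ze)=\ze$ on $\Gamma$: take $\nu(\w)=(\w,\D(\w))$ in the first case and \eqref{eq:minty} in the second. Apply the second fact to $(\w,\p)\mapsto\Lambda(\nu(\w),\p)$. For each $(\ze^*,\p^*)\in Y_{\bbeta}$, this map has an invertible derivative at $(\ell\ze^*,\p^*)$. Therefore, for all nearby $(\ze,\p)\in\Gamma\times\RR^q$,
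\begin{equation*}
\|\ze-\ze^*\|\le C\|\ell\ze-\ell\ze^*\|\le C\|\Lambda(\ze,\p)-\bbeta\|.
\end{equation*}

It remains to choose $\Lambda$ in each setting.

\emph{Setting (I).} Take $q=0$ and $\Lambda(\z,\v)=H\v+\rho(\z-\v)$. Then $E=\Lambda-\bbeta$ with $\bbeta=A^\top\y$, so (i)--(iii) are (a)--(c). Since $A^\top$ is onto, the exceptional $\y$ form a null set.

\emph{Setting (II).} Use the same $\Lambda$ and the graph before the offset. We have $E(\z,\v+\sigma_0\bxi)=\Lambda(\z,\v)-\bbeta$, where $\bbeta=\bb+\sigma_0(\rho I-H)\bxi$. This is an invertible affine function of $\bxi$.

\emph{Setting (III).} For each $A$, the set $AX$ is null in $\RR^m$. The pairs $(A,\y)$ with $\y\in AX$ form a $\sigma$-compact set, which is null by Fubini's theorem. Discard them. Every equilibrium then has $A\v\ne\y$, since $A\v=\y$ and $E=0$ would give $\z=\v\in X$.

Let $\ba_j^\top$ be the rows of $A$, and fix $i\le m$. As extra variables $\p$, take a scalar $t\ne0$ and the pairs $(\ba_j,y_j)$ with $j\ne i$. Then $d+q=m(d+1)$. Let $\Lambda_i$ return the instance whose rows and data for $j\ne i$ are the given ones, and whose $i$-th row and datum are
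\begin{align*}
\ba_i'&=\frac1t\Big(\rho(\z-\v)-\sum_{j\ne i}(y_j-\ba_j^\top\v)\ba_j\Big),\\
y_i'&=t+\v^\top\ba_i' .
\end{align*}
Given an instance $\bbeta=(A,\y)$ and a point with $y_i\ne\ba_i^\top\v$, evaluate $\Lambda_i$ at the other rows and data of $\bbeta$ and at $t=y_i-\ba_i^\top\v$. The result differs from $\bbeta$ only by
\begin{equation*}
\ba_i'-\ba_i=E(\z,\v)/t,\qquad y_i'-y_i=\v^\top E(\z,\v)/t .
\end{equation*}
Thus $Z$ is covered by the projections of the $m$ sets $Y_{\bbeta}$ belonging to $\Lambda_1,\dots,\Lambda_m$. Moreover, near each equilibrium we have $\|\Lambda_i-\bbeta\|\le C\|E\|$ for a suitable $i$. Statements (a)--(c) now follow from (i)--(iii).

\subsection{Proof of Lemma \ref{lem:rate}}

Let $(\z^*,\v^*)$ be the limit. By \eqref{eq:eb} and \eqref{eq:step}, for large $k$,
\begin{equation}
\label{eq:eb2}
\|\z_k-\z^*\|+\|\v_k-\v^*\|\le C\|\dl_k\|.
\end{equation}
It suffices to show that $\|\dl_k\|$ decays geometrically.

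Under (P), $e_k=\Phi(\z_k)-\Phi(\z^*)$ decreases to $0$, by \eqref{eq:descent} and continuity. At an equilibrium, the inner product in \eqref{eq:upper} vanishes. Hence, for large $k$,
\begin{equation*}
e_k\le\tfrac12\|\z_k-\z^*\|_Q^2\le C\|\dl_k\|^2\le2C(e_k-e_{k+1}).
\end{equation*}
So $e_k$ decays geometrically, and $\|\dl_k\|^2\le2e_k$.

Under (N), $T(\z^*)=\z^*$. Inequality \eqref{eq:coco}, applied to the points $\z_k$ and $\z^*$, gives
\begin{equation*}
\|\z_{k+1}-\z^*\|^2\le\|\z_k-\z^*\|^2-\frac{1-\eta}{\eta}\|\dl_k\|^2 .
\end{equation*}
Together with \eqref{eq:eb2}, this makes $\|\z_k-\z^*\|$, and hence $\|\dl_k\|$, decay geometrically.

\subsection{Proof of Theorem \ref{thm:min}}

By Lemma \ref{lem:test}, the rule produces the plain run. Injectivity of $A$ gives $B:=Q-I\succ0$. If $\varphi$ is bounded below, then $\psi\le\frac12\|\cdot\|^2+C$. So $\Phi$ is coercive, and $(\z_k)$ is bounded by \eqref{eq:descent}. The proof of Theorem \ref{thm:main} used Assumption \ref{asm:bounded} for the plain run only to bound $(\z_k)$. Part (a) follows.

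For (b), we run the iteration backwards. The map $J=(B+\partial\psi)^{-1}$ is the gradient of the conjugate of the strongly convex function $\psi+\frac12\|\cdot\|_B^2$. It is therefore single-valued and Lipschitz on $\RR^d$. Put $\w_k=B\z_k+\v_k$ and $\bc=Q\bb/\rho$. Then $\z_k=J(\w_k)$. Since $W=Q+B$, \eqref{eq:W} reads $W\z_{k+1}=\w_k+\bc$. That is,
\begin{equation*}
\w_k=U(\w_{k+1}),\qquad U(\w)=WJ(\w)-\bc .
\end{equation*}

The map $J$ is $C^1$ outside a closed null set. Indeed, if $\varphi$ is semialgebraic then so is $J$, and if $\D$ is $C^1$ then $J=(B+\D)^{-1}$ is $C^1$ everywhere. Apply the second fact from the proof of Lemma \ref{lem:generic} to $\w\mapsto WJ(\w)-\w$. For almost every $\bc$, and hence almost every $\y$, the map $J$ is $C^1$ near each fixed point $\w^*$ of $U$, and $WJ'(\w^*)-I$ is invertible. The fixed points are then isolated, and so countable.

Let $\w^*=B\z^*+\v^*$ be the limit of a run, and write $J'=J'(\w^*)\succeq0$. The matrix $WJ'$ is self-adjoint for $\|\cdot\|_{W^{-1}}$, and its eigenvalues are nonnegative and different from $1$. There are two cases.

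\emph{All eigenvalues exceed $1$.} Then $J'\succ W^{-1}$, and $J$ is a diffeomorphism near $\w^*$. For $\z$ near $\z^*$, the convex set $J^{-1}(\z)=B\z+\partial\psi(\z)$ has an isolated point, so it is a singleton. Hence $\psi$ is $C^2$ near $\z^*$, and
\begin{equation*}
\nabla^2\Phi(\z^*)=Q-\big((J')^{-1}-B\big)=W-(J')^{-1}\succ0 .
\end{equation*}
As $\nabla\Phi(\z^*)=0$, the point $\z^*$ is a strict local minimizer of $\Phi$. For any $\v$, put $\z=Q^{-1}\v+\bb/\rho$ and use $\v$ as a candidate in \eqref{eq:psi}. This gives
\begin{equation*}
\rho\,\Phi(Q^{-1}\v+\bb/\rho)\le F(\v)-\tfrac12\|\y\|^2 .
\end{equation*}
At $\v=\v^*$ we have $\z=\z^*$, and equality holds. So $\v^*$ is a strict local minimizer of $F$.

\emph{Some eigenvalue is less than $1$.} Split $\be=\be_-+\be_+$ along the eigenvalues below and above $1$, and put
\begin{equation*}
\omega(\be)=\|\be_-\|_{W^{-1}}^2-\|\be_+\|_{W^{-1}}^2 .
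\end{equation*}
Then $\omega(WJ'\be)\le\omega(\be)-\epsilon\|\be\|^2$ for some $\epsilon>0$. Since $U$ is $C^1$ near $\w^*$, we have $\omega(U(\w)-U(\w'))\le\omega(\w-\w')$ on a small ball around $\w^*$.

Let $\Sigma$ be the set of first terms of sequences in this ball that satisfy $\w_k=U(\w_{k+1})$ and tend to $\w^*$. For two such sequences, $\omega(\w_k-\w_k')$ is nondecreasing with limit $0$, so it is never positive. Thus $\Sigma$ is a Lipschitz graph over a subset of the proper subspace $\{\be_-=0\}$, and it is null. Any run converging to $\w^*$ has $\z_1\in\bigcup_{n\ge0}J(U^n(\Sigma))$. This set is null, because $J$ and $U$ are Lipschitz.

Take the union of these null sets over the countably many fixed points. For each $\u_0$, the point $\z_1=M_0(\v_0-\u_0+\bb/\rho)+\u_0$ is an invertible affine function of $\v_0$. So the second case occurs only for a null set of $\v_0$.

\subsection{Proof of Theorem \ref{thm:worst}}

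\emph{Part (a).} If the test fails, the first part of the proof of Theorem \ref{thm:main} applies. Otherwise, $(\z_k)$ is bounded and $\dl_k\to0$. Let $\z^*$ be a cluster point. Passing to the limit in \eqref{eq:extra} along a subsequence gives $\|\z^*-\z_{j+1}\|\le\|\z^*-\z_j\|$ for all $j$. Hence $\z_k\to\z^*$, and by \eqref{eq:Eto0} the run converges to an equilibrium. Under (N), the plain run satisfies \eqref{eq:extra} because $T$ is nonexpansive, and it satisfies \eqref{eq:test} by Lemma \ref{lem:test}.

\emph{Part (b).} We build a spiral valley of infinite length, together with versions of it that end after finitely many turns.

Let $\Pi$ be the orthogonal projection onto a plane in $\ker A$, with polar coordinates $(r,\vartheta)$. For $r>1$, put $s=1/(r-1)$ and $\alpha=\vartheta-s$, taken modulo $2\pi$ in $(-\pi,\pi]$. Choose a $C^\infty$ function $\chi$ with $|\chi'|\le1$ such that $\chi(s)=-s$ for $s\le0$, $\chi'<0$ on $(-\infty,1)$, $\chi'>0$ on $(1,7]$, $\chi(7)\ge\chi(1)+5$, and $\chi'=-1$ for large $s$. Put $\chi_n(s)=\chi(s-n)-n$ for integers $n\ge10$, and $\chi_\infty(s)=-s$. Then $-s\le\chi_n(s)\le-s+C$. Define
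\begin{equation*}
h_n=\exp\big(\chi_n(s)-2\cos\alpha\big)\qquad(r>1)
\end{equation*}
and $h_n=0$ for $r\le1$. Multiply by a fixed smooth nonnegative cutoff that equals $1$ for $r\le2$ and $0$ for $r\ge3$. The functions $h_n$ are $C^\infty$, and they and their first two derivatives are bounded uniformly in $n\le\infty$. All constants below are independent of $n$.

Let $g_n=\varepsilon h_n\circ\Pi$, where $\varepsilon>0$ is small enough that $\|\nabla^2g_n\|\le\kappa$. The proximal denoisers of $g_n$ are thin. They are bounded, since $\frac12\|\D_\sigma(\z)-\z\|^2\le\sigma^2\sup g_n$. Put $\p_k=\Pi\v_k$. Since $f$ is constant along the plane, $\Pi\z_{k+1}=\p_k$. Hence, whatever the penalties are,
\begin{equation}
\label{eq:ppa}
\p_k=\p_{k+1}+\tau_k\nabla h_n(\p_{k+1}),\quad h_n(\p_{k+1})\le h_n(\p_k),
\end{equation}
where $0<\tau_k=\varepsilon\sigma_k^2\le\tau:=\varepsilon\sigma_0^2$. For small $\tau$, the equation determines $\p_{k+1}$ uniquely. Fix an initialization for which $\p_0$ has $5<s<6$ and $|\alpha|<\pi/2$.

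\emph{Step 1: for small $\tau$, every $\p_k$ lies in the valley $\mathcal V=\{s\ge3,\ |\alpha|\le\pi/2\}$.} Where $s\ge1$, the gradients of $s$ and $\vartheta$ are orthogonal, $\|\nabla s\|=s^2$ and $\|\nabla\vartheta\|\le1$. Also
\begin{equation}
\label{eq:grad}
\nabla h_n=h_n\big((\chi_n'-2\sin\alpha)\nabla s+2\sin\alpha\,\nabla\vartheta\big),
\end{equation}
so $\|\nabla h_n\|\le5s^2h_n$. Suppose that $\p_k\in\mathcal V$. By \eqref{eq:ppa} and the bound on the Hessian, the next step has length at most $2\tau\|\nabla h_n(\p_k)\|\le C\tau s^2e^{-s}$. The first two derivatives of $s$ are $O(s^3)$. Therefore $s$, $\alpha$ and $\nabla\alpha$ vary by at most $C\tau$ along the step. By the mean value theorem,
\begin{equation*}
\frac{\alpha(\p_k)-\alpha(\p_{k+1})}{\tau_kh_n}=(2\sin\alpha-\chi_n')s^4+2\sin\alpha\,\|\nabla\vartheta\|^2+O(\tau s^2),
\end{equation*}
where $h_n$ and the right side are evaluated at $\p_{k+1}$. Suppose that $|\alpha(\p_{k+1})|>\pi/2$. Then $\alpha(\p_{k+1})$ is within $C\tau$ of $\pm\pi/2$, and the right side has the same sign as $\alpha(\p_{k+1})$. This gives $|\alpha(\p_k)|>\pi/2$, a contradiction. Moreover, $e^{-s-2}\le h_n(\p_{k+1})\le h_n(\p_0)\le e^{-5}$, so $s(\p_{k+1})\ge3$. We also take $\tau$ so small that $s$ changes by less than $1/2$ per step.

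\emph{Step 2: for finite $n$, the plain run converges to a local minimizer.} Suppose that $s(\p_k)$ exceeds $n+13/2$ for the first time. There, $\log h_n\ge\chi_n(n+1)+5/2$. At some earlier iterate, $s$ was within $1/2$ of $n+1$, and there $\log h_n\le\chi_n(n+1)+1/2$. This contradicts \eqref{eq:ppa}. So $(\p_k)$ stays in the compact set $\mathcal V\cap\{s\le n+13/2\}$.

By \eqref{eq:grad}, the only critical point of $h_n$ in this set is $s=n+1$, $\alpha=0$, and it is a local minimizer. Each proximal step lowers $h_n$ by at least $\|\p_{k+1}-\p_k\|^2/(2\tau)$. Hence $\nabla h_n(\p_k)\to0$, and $\p_k$ converges to that point. On the orthogonal complement of the plane, the denoiser is the identity. There the plain run reduces, after one step, to the proximal point method for $f$, which converges to a minimizer of $f$.

\emph{Step 3: the rule fails for some finite $n$.} Run the rule with $g_\infty$, for data $\y$ at which it converges. The limit of $\p_k$ cannot have $r=1$. Otherwise $\vartheta(\p_k)$ would converge modulo $2\pi$ while $s(\p_k)\to\infty$ in steps smaller than $1/2$, and $\alpha(\p_k)$ would leave $[-\pi/2,\pi/2]$. Hence $\sup_ks(\p_k)\le n-1$ for some integer $n\ge10$. Since there are countably many $n$, a single $n$ works for a non-null set of $\y$.

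The functions $h_n$ and $h_\infty$ agree where $s<n$. By the uniqueness in \eqref{eq:ppa} and induction on $k$, for these $\y$ the rule produces the same penalties and iterates with $g_n$ as with $g_\infty$. The limit lies over a point of $\mathcal V$ with $s\le n-1$, where $\nabla h_n\ne0$ by \eqref{eq:grad}. As $\Pi\nabla f=0$, the limit is not a stationary point of $f+\lambda g_n$. Together with Step 2, this proves (b) with $g=g_n$.

\section{Conclusion}

We showed that forcing PnP-ADMM to converge need not cost optimality. A comparison between the squared steps and the distance from the start is passed by both proximal and averaged iterations. For any thin denoiser and almost every instance, a bounded run that always passes it converges to an equilibrium. Raising the penalty only after a failure therefore keeps the kind of guarantee obtained in \cite{Chan,GC}, now with its hypothesis verified for BM3D and NLM, and preserves the solutions of the constant-penalty theory. For nonconvex regularizers, no penalty rule can do this on all instances.

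Three limitations should be noted. The analysis is for least-squares data terms. The linear rates are asymptotic, with constants that depend on the instance. Finally, once the test has failed, we claim convergence but no optimality for the limit, and we do not prove that BM3D or NLM passes the test.

\end{document}
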